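# Constant-Factor Hierarchical $k$-Median Clustering with Near-Optimal Average Sensitivity

Claude

*Autonomous unpublished manuscript*

**Abstract.** The average sensitivity of a hierarchical clustering algorithm measures how many points change cluster when a random input point is removed. For Euclidean hierarchical $k$-median, Li, He, Bai and Peng (ICML 2025) obtained sensitivity $O(k\log n/\varepsilon)$ at level $k$, with expected approximation ratio $O(\dim\cdot\log\Lambda\cdot(1+\varepsilon)^k)$, where $\Lambda$ is the aspect ratio. We give a quadratic-time algorithm for arbitrary metric spaces whose expected ratio at every level is an absolute constant. Its sensitivity at level $k$ is $O(k+\log n)$, and its mean sensitivity over the first $K$ levels is $O(\log n)$ for every $K$. We prove lower bounds of $\Omega(k)$ and $\Omega(\log K)$ on these two quantities for every algorithm with a bounded approximation ratio, even on the real line.

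## 1 Introduction

A *hierarchical clustering* describes a dataset at all resolutions at once, from a single cluster down to singletons. Such a description is of limited use if it is rearranged whenever a record goes missing. *Average sensitivity* [PY20, VY21] quantifies this risk: delete a uniformly random point, run the algorithm again, and measure how far the output moves.

We consider the *hierarchical $k$-median problem* [Pla06, LNRW10]. An algorithm orders the input points as centers $c_1,\dots,c_n$ and returns partitions $\mathcal P_1,\dots,\mathcal P_n$. The partition $\mathcal P_k$ arises from $\mathcal P_{k-1}$ by splitting off, from one cluster, a new cluster centered at $c_k$. Each level should have cost close to the unconstrained $k$-median optimum.

Without a stability requirement, constant ratios are known [Pla06, LNRW10]. Li, He, Bai and Peng [LHBP25] added this requirement. Their algorithm applies the exponential mechanism to the tree-embedding algorithm of [CLNSS21]. The embedding costs a factor $\dim\cdot\log\Lambda$, and the mechanism costs a factor $1+\varepsilon$ per level. This leaves two questions. Can a stable hierarchy have a constant ratio? How small can its sensitivity be?

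### 1.1 Our Results

(1) We give an algorithm for arbitrary metrics with expected ratio $O(1)$ and average sensitivity $O(k+\log n)$ at every level $k$ (Theorem 3.1).

(2) Most levels are much more stable than this. For every $K$, the mean sensitivity of levels $1,\dots,K$ is $O(\log n)$. Hence all but a $\delta$ fraction of these levels have sensitivity $O(\log n/\delta)$.

(3) Any algorithm with a bounded ratio has sensitivity $\Omega(k)$ at level $k$ on some input, and mean sensitivity $\Omega(\log K)$ on some input (Theorem 4.1). So for $k,K\le n/2$, bound (1) is optimal when $k\ge\log n$, and bound (2) is optimal when $K\ge n^{\Omega(1)}$.

**Comparison to the work [LHBP25].** Their Theorem 3.1 is the best previous guarantee for this problem that we know of. For $0<\varepsilon\le1$, the bounds compare as follows.

| | [LHBP25] | This paper |
|---|---|---|
| Space | Euclidean | any metric |
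| Expected ratio at level $k$ | $O(\dim\log\Lambda\,(1+\varepsilon)^k)$ | $O(1)$ |
| Sensitivity at level $k$ | $O(k\log n/\varepsilon)$ | $O(k+\log n)$ |
| Mean over levels $k\le K$ | $O(K\log n/\varepsilon)$ | $O(\log n)$ |
| Time on Euclidean input | $O(\dim\cdot n\log\Lambda+n^3)$ | $O(\dim\cdot n^2)$ |

Keeping $(1+\varepsilon)^k$ bounded requires $\varepsilon=O(1/k)$, and then their sensitivity bound is at best $O(k^2\log n)$.

Our approximation guarantee holds in expectation at each level, and we have not optimized constants. Whether the additive $\log n$ is necessary for $k=o(\log n)$ remains open.

### 1.2 Other Related Work

**Stable clustering.** Yoshida and Ito [YI22] studied Euclidean clustering for a single $k$. They bound the total variation distance between distributions of center sets, and prove a lower bound of $\Omega(k/n)$ in that measure. Algorithms with low recourse [BCF24] or label consistency [CFH+25] update a previous solution. These guarantees concern one clustering, rather than nested partitions.

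**Hierarchies from orderings.** Mettu and Plaxton [MP03] order the points so that every prefix is a good center set. Plaxton [Pla06] turns such an order into a hierarchy. We follow the same two-stage plan, with both stages redesigned for stability.

**Borrowed tools.** Our priorities draw on the random additive shifts of Miller, Peng and Xu [MPX13] and on the ball values and radii of [MP03]. The lists $L(q)$ below are Cohen's least-element lists [Coh97]. Choosing one outgoing edge in proportion to its flow is the rounding used for confluent flows by Chen, Rajaraman and Sundaram [CRS03].

## 2 Preliminaries

**Distances and cost.** Let $P$ consist of $n\ge2$ distinct labeled points in a metric space with distance $d$. We write $B(x,r)$ and $B^\circ(x,r)$ for the closed and open balls in $P$. The *order of $q$* lists $P$ by increasing distance from $q$, with ties broken by label. The aspect ratio $\Lambda$ is the largest distance in $P$ divided by the smallest nonzero one.

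Let $\mathrm{COST}(O)=\sum_{q\in P}d(q,O)$. Let $\mathrm{OPT}(P,k)$ be its infimum over sets of $k$ centers in the ambient space, and let $\mathrm{OPT}_k$ be its minimum over $k$-subsets of $P$. Moving each center to its nearest input point gives $\mathrm{OPT}_k\le2\,\mathrm{OPT}(P,k)$. The cost $\mathrm{COST}(\mathcal P_k)$ of a level charges each point its distance to the center *of its own cluster*.

**Average sensitivity.** We use the definition of [LHBP25]. The distance between two $k$-partitions is
$$|\mathcal P\triangle\mathcal P'|=\min_\pi\sum_{j=1}^k|P_j\triangle P'_{\pi(j)}|,$$
where $\pi$ ranges over permutations. A superscript $p$ marks an object computed from $P\setminus\{p\}$. The average sensitivity at level $k<n$ is
$$\beta_k=\frac1n\sum_{p\in P}d_{\mathrm{EM}}(\mathcal P_k,\mathcal P_k^p),$$
where $d_{\mathrm{EM}}$ is the minimum of $\mathbb E|\mathcal P_k\triangle\mathcal P_k^p|$ over couplings of the two runs.

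We write $a\lesssim b$ if $a\le Cb$ for an absolute constant $C$.

## 3 An Algorithm with Constant Ratio and Low Average Sensitivity

The algorithm first orders the points by random priorities. Each point then chooses its own route toward the first center. Finally, the routes are rounded to a tree.

**Priorities.** Each $x\in P$ receives a *clock* $u_x\sim\mathrm{Exp}(1)$ and a multiplier $\xi_x$ with $\Pr[\xi_x>t]=t^{-2}$ for $t\ge1$. All these variables are independent. We call $y$ *earlier* than $x$ if $u_y<u_x$.

The earliest point is the *root* and has priority $\tau=\infty$. For any other $x$, let $\nu(x)$ be the distance to the nearest earlier point, and let $m(x)=|B^\circ(x,\nu(x))|$. Define
$$\alpha(x)=\min_{y:\,u_y<u_x}\frac{d(x,y)}{u_x-u_y},\qquad \sigma(x)=\xi_x\,\nu(x)\,u_x^2\,m(x)^3,\qquad \tau(x)=\max\{\alpha(x),\sigma(x)\}.$$
The term $\alpha$ ensures that every point has a high-priority point nearby. The term $\sigma$ protects large isolated groups whose clocks happen to be late. Priorities are almost surely distinct.

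**Routes.** Let $L(q)$ be the set of points not preceded by an earlier point in the order of $q$. It contains $q$ and the root. For $i\in\mathbb Z$, let $y_i(q)$ be the point of highest priority in $L(q)\cap B(q,2^i)$.

The *route* of $q$ lists the distinct points $y_i(q)$ as $i$ increases. It leads from $q$ to the root, and priorities increase along it. Let $\phi(x,y)$ count the routes that step from $x$ to $y$, and let $\phi(x)$ count the routes that visit $x$. Then $\phi(x)=1+\sum_z\phi(z,x)$. If $x$ is not the root, also $\phi(x)=\sum_y\phi(x,y)$.

> **Algorithm 1.** Input: the point set $P$.
>
> 1. Draw $u$ and $\xi$. Sort $P$ as $c_1,\dots,c_n$ by decreasing priority, and put $S_k=\{c_1,\dots,c_k\}$.
> 2. Compute all routes and the flow $\phi$.
> 3. Independently for each non-root $x$, choose $\mathrm{par}(x)=y$ with probability $\phi(x,y)/\phi(x)$. This defines a tree $T$.
> 4. Form $\mathcal P_k$ by assigning each point to the first member of $S_k$ on its path to the root in $T$.
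>
> Output: $c_1,\dots,c_n$ and $\mathcal P_1,\dots,\mathcal P_n$.

Parents have higher priority than their children. Hence $\mathcal P_k$ arises from $\mathcal P_{k-1}$ by splitting off the subtree of $c_k$, as required.

**Theorem 3.1.** *On every set of $n$ points in a metric space, Algorithm 1 satisfies:*

1. $\mathbb E[\mathrm{COST}(\mathcal P_k)]\le O(1)\cdot\mathrm{OPT}(P,k)$ *for all* $1\le k\le n$;
2. $\beta_k=O(k+\log n)$ *for all* $1\le k<n$;
3. $\frac1K\sum_{k=1}^K\beta_k=O(\log n)$ *for all* $1\le K<n$.

*It uses $O(n^2)$ distance evaluations and $O(n^2)$ further time.*

**Corollary 3.2.** $\mathbb E\big[\max_{k<n}\mathrm{COST}(\mathcal P_k)/\mathrm{OPT}(P,k)\big]=O(\log(n\Lambda))$.

The running time, the corollary and three probabilistic estimates are proved in Appendix A. We begin with two facts used throughout. Let $s(x)$ be the size of the subtree of $x$ in $T$.

**Lemma 3.3 (Rounding).** $\mathbb E[s(x)\mid u,\xi]=\phi(x)$. *Given $u$ and $\xi$, the size $s(x)$ is independent of $\mathrm{par}(x)$.*

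*Proof.* The size $s(x)$ depends only on the parents of points of lower priority, which gives independence. Now take expectations in $s(x)=1+\sum_z s(z)\mathbf 1[\mathrm{par}(z)=x]$. By induction on priority, the result is $1+\sum_z\phi(z,x)=\phi(x)$. ∎

**Lemma 3.4 (Covering).** *For all $q,z\in P$ and $F>0$, some $c\in L(q)$ has $\tau(c)\ge F$ and $d(q,c)\le d(q,z)+Fu_z$.*

*Proof.* Let $c$ minimize $d(q,c)+Fu_c$. The distance bound is immediate. An earlier point preceding $c$ would have a smaller value, so $c\in L(q)$. For every earlier $y$, minimality gives $F(u_c-u_y)\le d(q,y)-d(q,c)\le d(c,y)$. Hence $\tau(c)\ge F$. ∎

For $F>0$ and $k<n$, put
$$A(F)=\{x:\tau(x)\ge F\},\qquad \lambda_k=\tau(c_{k+1}).$$

### 3.1 Proof of Theorem 3.1: Sensitivity

We use the same $u$ and $\xi$ on $P$ and on every $P\setminus\{p\}$. We say that $p\ne x$ *raises* $x$ if $\tau^p(x)>\tau(x)$.

**Lemma 3.5.** *Each $x$ is raised by at most two points. If all variables other than $\xi_x$ are fixed, then for every $\theta$,*
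$$\sum_{p\ne x}\Pr[\tau(x)>\theta\ge\tau^p(x)]\le6\Pr[\tau(x)>\theta].$$

*Proof.* The root is unaffected, so let $x$ be another point. Fix one point attaining $\nu(x)$ and one attaining $\alpha(x)$. Deleting any other point preserves $\nu(x)$ and $\alpha(x)$, and does not increase $m=m(x)$. This proves the first claim.

No deletion decreases $\alpha(x)$ or $\nu(x)$, so we may assume $\alpha(x)\le\theta$. The value $\sigma(x)$ decreases only if $p\in B^\circ(x,\nu(x))$, and it is then multiplied by $(1-1/m)^3$. By the law of $\xi_x$, conditional on $\sigma(x)>\theta$, this brings it to $\theta$ or below with probability at most $1-(1-1/m)^6\le6/m$. There are fewer than $m$ such points $p$. ∎

Let $A^+(F)$ consist of $A(F)$ together with all $x$ such that $\tau^p(x)\ge F$ for some $p\neq x$. Put $X_k=|A^+(\lambda_k)|$. The next two lemmas are proved in Appendix A.

**Lemma 3.6.** $\mathbb E[X_k^2]\lesssim k^2$ *for all $k<n$.*

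**Lemma 3.7.** $\sum_p\mathbb E\|\phi-\phi^p\|_1\lesssim n\log n$, *where the norm sums over all edges $(x,y)$.*

We first apply these bounds to the centers.

**Lemma 3.8.** *Let $k,K<n$.*

(a) $\sum_p\Pr[S_k\ne S_k^p]\lesssim k$.

(b) *For $x\in P$, let $I_x$ count the pairs $(p,k)$ with $k\le K$ and $x\in S_k\triangle S_k^p$. Then $\mathbb E[I_x\mid u]\le23K+2\,\mathbb E[X_K\mid u]$.*

*Proof.* Let $\theta$ be the $k$-th largest priority among the points other than $x$. It does not depend on $\xi_x$. We have $x\in S_k$ exactly when $\tau(x)>\theta$, and in that case $\theta=\lambda_k$. Lemma 3.5 gives
$$\sum_{p\ne x}\Pr[x\in S_k,\ \tau^p(x)\le\lambda_k\mid u]\le6\Pr[x\in S_k\mid u].\tag{1}$$

(a) If $S_k\ne S_k^p$, then $p\in S_k$, or a member of $S_k$ falls to $\lambda_k$ or below, or $p$ raises a point above $\lambda_k$. Summed over $p$, the probabilities of these events are at most $k$, $6k$ and $2\mathbb E X_k$, respectively. Apply Lemma 3.6.

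(b) Pairs in which $p=x$ or $p$ raises $x$ contribute at most $3K$. We split the remaining pairs into two cases.

*Case 1: $x\in S_k\setminus S_k^p$.* By (1), pairs with $\tau^p(x)\le\lambda_k$ contribute at most $6K$ in expectation. Suppose instead that $\tau^p(x)>\lambda_k$, and let $R_p$ count the points of $A^+(\lambda_K)$ raised by $p$. Every point above $x$ in the new order is in $S_k$ or is counted by $R_p$. So the new position of $x$ lies in $(k,k+R_p]$. This holds for at most $R_p$ values of $k$, and $\sum_pR_p\le2X_K$.

*Case 2: $x\in S_k^p\setminus S_k$.* Write $x=c_j$. Let $N_p$ count the points $z\in S_{j-1}$ with $z=p$ or $\tau^p(z)\le\tau(x)$. Since $x$ is not raised, $1\le j-k\le N_p$.

At most $2KN_p/j$ values $k\le K$ satisfy this condition. For $j\le2K$, there are at most $N_p$ such values. For $j>2K$, there are at most $K$, and there are none unless $N_p>j/2$.

For $z\neq x$, on the event $\tau(z)>\tau(x)$, the position $j$ is determined by variables other than $\xi_z$. So Lemma 3.5, applied to $z$ with $\theta=\tau(x)$, gives
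$$\mathbb E\Big[\sum_p\frac{N_p}j\,\Big|\,u\Big]\le1+6\,\mathbb E\Big[\sum_{z\ne x}\frac{\mathbf 1[\tau(z)>\tau(x)]}j\,\Big|\,u\Big]\le7.$$
Thus Case 2 contributes at most $14K$. ∎

**Proof of parts 2 and 3 of Theorem 3.1.** Let $\ell(x)=|\{q:x\in L(q)\}|$ and $G=\sum_x\ell(x)=\sum_q|L(q)|$. These depend only on $u$, and $\phi(x)\le\ell(x)$. The number $|L(q)|$ counts the records of a random permutation, so it is a sum of independent indicators with means $1,\frac12,\dots,\frac1n$. Hence
$$\mathbb E[G^2]\lesssim(n\log n)^2.\tag{2}$$

Given $u,\xi,p$, couple $\mathrm{par}(x)$ and $\mathrm{par}^p(x)$ maximally, independently for different $x$. Call $x$ *switched* if $x=p$ or its two parents differ. Let $H_p$ count the points whose path to the root in $T$ contains a switched point.

If $p$ is the root, then $H_p=n=\phi(p)$. Otherwise the two roots agree. The total variation distance between the normalizations of nonzero nonnegative vectors $a,b$ is at most $\|a-b\|_1/\|a\|_1$. So a point $x\ne p$ is switched with probability at most $\sum_y|\phi(x,y)-\phi^p(x,y)|/\phi(x)$. This event is independent of $s(x)$. In both cases, Lemma 3.3 gives
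$$\mathbb E[H_p\mid u,\xi]\le\phi(p)+\|\phi-\phi^p\|_1.$$
By (2) and Lemma 3.7, $\sum_p\mathbb E H_p\lesssim n\log n$.

A point keeps its level-$k$ center if its path contains neither a switched point nor a member of $S_k\triangle S_k^p$. Match clusters with equal centers, and match the others arbitrarily. This gives
$$|\mathcal P_k\triangle\mathcal P_k^p|\le2H_p+2\min\Big\{n,\sum_{x\in S_k\triangle S_k^p}s(x)\Big\}.\tag{3}$$
The minimum is at most $n\mathbf 1[S_k\ne S_k^p]$, so Lemma 3.8(a) gives $\beta_k\lesssim k+\log n$.

For part 3, sum (3) over $p$ and $k\le K$. Lemmas 3.3 and 3.8(b) give
$$n\sum_{k\le K}\beta_k\lesssim Kn\log n+\mathbb E\sum_x\ell(x)I_x\le Kn\log n+\mathbb E[G\,(23K+2X_K)].$$
By Cauchy–Schwarz, (2) and Lemma 3.6, the right side is $O(Kn\log n)$. ∎

### 3.2 Proof of Theorem 3.1: Utility

For nonempty $O\subseteq P$, the *clusters of $O$* are its Voronoi cells in $P$, with ties broken in a fixed way. The number of surplus points of $A(F)$ in these clusters is
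$$W_O(F)=\sum_C(|A(F)\cap C|-1)_+.$$
The following estimate is proved in Appendix A.

**Lemma 3.9.** *Let $O,O'\subseteq P$ be fixed nonempty sets with $|O'|<k$. Let $F>0$ and $\eta=\frac{\mathrm{COST}(O')}{F(k-|O'|)}$. Then, for every $z\in P$ and $D>0$,*
$$\mathbb E\big[W_O(F)\,\mathbf 1[|A(F)|>k]\big]\lesssim\eta\,\frac{\mathrm{COST}(O)}F,$$
$$\Pr\big[z\in A(F),\ \nu(z)\le D,\ |A(F)|>k\big]\lesssim\eta\,\frac DF.$$

By the triangle inequality,
$$\mathrm{COST}(\mathcal P_k)\le U_k:=\sum_{x\notin S_k}s(x)\,d(x,\mathrm{par}(x)).$$
So part 1 of Theorem 3.1 follows from the next lemma.

**Lemma 3.10 (Approximation ratio).** $\mathbb E U_k\lesssim\mathrm{OPT}_k$.

*Proof.* Since $U_n=0$, assume $k<n$ and write $\lambda=\lambda_k$.

**From the tree to the routes.** Let $h(q)=d(q,L(q)\cap S_k)$. By Lemma 3.3,
$$\mathbb E[U_k\mid u,\xi]=\sum_{x\notin S_k}\sum_y\phi(x,y)\,d(x,y).$$
Priorities increase along routes, so this is the total length of the routes up to their first points in $S_k$. If $2^{i-1}<h(q)\le2^i$, then $y_i(q)\in S_k$. The route of $q$ therefore contributes at most $\sum_{j\le i}(2^{j-1}+2^j)\le6h(q)$. It remains to bound $\mathbb E\sum_qh(q)$.

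If $k=1$, then $h(q)$ is the distance from $q$ to the root, which is uniform in $P$. The expected sum is then at most $2\,\mathrm{OPT}_1$. Now let $k\ge2$.

**Two reference solutions.** Put
$$g=\frac12\min_{1\le j<k}\frac{\mathrm{OPT}_j}{k-j}>0,$$
and let $O'$ be an optimal solution for the minimizing $j$. Let $O\subseteq P$ minimize $\mathrm{COST}(O)+g|O|$ subject to $1\le|O|\le k$. Then
$$\mathrm{COST}(O)\le\mathrm{OPT}_k+g(k-|O|)\le\mathrm{OPT}_k+\tfrac12\mathrm{COST}(O),$$
so $\mathrm{COST}(O)\le2\,\mathrm{OPT}_k$. If $|O|=1$, bounding $h(q)$ by the distance to the root again finishes the proof. So assume $|O|\ge2$.

Consider a cluster $C$ of $O$, with center $o$, size $w$ and mean distance $a$ to $o$. Let $\delta=d(o,O\setminus\{o\})$. Removing $o$ would add at most $w\delta$ to the cost, so $w\delta\ge g$.

Let $z$ be the earliest point of $C$, and put $\Gamma=wu_z$. Then $z$ is uniform in $C$, and $\Gamma\sim\mathrm{Exp}(1)$ is independent of $z$. For $q\in C$, put $e_q=d(q,o)+d(z,o)+a$. Summing over all clusters, each with its own $\Gamma$, we get
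$$\mathbb E\sum_q(1+\Gamma)^3e_q\lesssim\mathrm{COST}(O).\tag{4}$$

**Served and unserved points.** Call $q\in C$ *served* if $L(q)$ contains a point of $C\cap S_k$. That point cannot come after $z$ in the order of $q$, so $h(q)\le d(q,z)\le e_q$. For every $q\in C$, Lemma 3.4 with $F\downarrow\lambda$ gives
$$h(q)\le e_q+\lambda\Gamma/w.$$
By (4), it suffices to bound the expected sum of $\lambda\Gamma/w$ over unserved points.

We claim that if $q$ is unserved and $\delta>8e_q$, then
$$\lambda\ge g(1+\Gamma)^2/48.\tag{5}$$
Points outside $C$ are at distance at least $\delta/2$ from $o$, hence more than $3\delta/8$ from both $q$ and $z$. Since $d(q,z)<\delta/8$, we have $z\in L(q)$. Thus $z\notin S_k$, and $\nu(z)>3\delta/8$. At least half of $C$ is within $2a$ of $o$, hence within $\delta/4$ of $z$. So $m(z)\ge w/2$. Using $\alpha(z)\ge\nu(z)/u_z$, we obtain
$$\lambda\ge\tau(z)\ge\frac{3w\delta}8\max\Big\{\frac1\Gamma,\frac{\Gamma^2}8\Big\}\ge\frac{3g}8\cdot\frac{(1+\Gamma)^2}{18}.$$
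The last step is checked separately for $\Gamma\le2$ and $\Gamma\ge2$. This proves the claim.

If $q$ is unserved and (5) fails, then $\delta\le8e_q$. Hence $\lambda\Gamma/w\le\delta(1+\Gamma)^3/48\le(1+\Gamma)^3e_q$, and (4) pays for these points.

**Unserved points satisfying (5).** Let $F_j=2^jg/48$. For such a point, $\lambda\in[F_j,2F_j)$ for some $j\ge0$, and (5) gives $\lambda\Gamma\le3\cdot2^{j/2}F_j$. Moreover, $S_k\subseteq A(F_j)$ and $|A(F_j)|>k$.

Since $|S_k|\ge|O|$, at most $W_O(F_j)$ clusters miss $S_k$. If instead the cluster of an unserved point $q$ contains some $y\in S_k$, then $y\notin L(q)$, and so $\nu(y)\le2d(q,y)$. Therefore
$$\sum_{q\text{ unserved}}\frac1w\le W_O(F_j)+\sum_C\frac1{|C|}\sum_{\substack{q,y\in C\\ q\ne y}}\mathbf 1\big[y\in A(F_j),\ \nu(y)\le2d(q,y)\big].$$
Apply Lemma 3.9 with $\eta=2g/F_j=96\cdot2^{-j}$, and use $\sum_C\frac1{|C|}\sum_{q,y\in C}d(q,y)\le2\,\mathrm{COST}(O)$. The remaining expected contribution is
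$$\lesssim\sum_{j\ge0}2^{j/2}F_j\cdot2^{-j}\,\frac{\mathrm{COST}(O)}{F_j}\lesssim\mathrm{OPT}_k.\qquad∎$$

## 4 Lower Bounds on the Average Sensitivity of Approximation Algorithms

The lower bounds of [LHBP25] concern particular algorithms. The bound of [YI22] applies to all approximation algorithms, but it concerns total variation distance and does not force many points to change cluster. Like that bound, ours deletes an outlier to free a center. We arrange for the freed center to split a large cluster.

**Theorem 4.1.** *Fix $n$ and $\gamma\ge1$. Suppose an algorithm has expected ratio at most $\gamma$ at every level, on all sets of at most $n$ real numbers.*

(a) *For each $2\le k\le n/2$, some $n$-point input has $\beta_k\ge(k-1)/8$.*

(b) *For each $4\le K\le n/2$, some $n$-point input has $\frac1K\sum_{k\le K}\beta_k=\Omega(\log K)$.*

*Proof.* Let $M=16\gamma n$, let $a\ge1$, and let $b\ge2$ be a power of two. Place $a$ outliers at $2,3,\dots,a+1$. Divide the other $n-a$ points as evenly as possible among the leaves of a complete binary tree with $b$ leaves.

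Number the internal nodes $1,\dots,b-1$ in breadth-first order. Place the points of a leaf in the interval of length $M^{-b}$ starting at $\sum_vM^{-v}$, where $v$ ranges over the ancestors at which the path to that leaf turns right.

For $0\le t<b$, let $\mathcal Q_t$ consist of the outliers as singletons and the $t+1$ parts obtained by splitting at nodes $1,\dots,t$. Its parts have diameter at most $2M^{-t-1}$ and mutual distance at least $M^{-t}/2$. So the optimum at level $a+t+1$ is at most $2nM^{-t-1}$. Every other partition with that many parts has a cluster meeting two parts of $\mathcal Q_t$, and costs at least $M^{-t}/2$. By Markov's inequality, the algorithm returns $\mathcal Q_t$ with probability at least $1-4\gamma n/M=3/4$.

Now let $t\le b-2$ and delete an outlier. By the same argument, level $a+t+1$ equals $\mathcal Q_{t+1}$, less that outlier, with probability at least $3/4$. Under any coupling, both events hold with probability at least $1/2$. The two partitions are then at distance at least $n_{t+1}$, the size of the smaller side of the split at node $t+1$. Hence
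$$\beta_{a+t+1}\ge\frac a{2n}\,n_{t+1}.$$

For (a), take $a=k-1$, $b=2$ and $t=0$, so that $n_1\ge n/4$.

For (b), take $a=\lfloor K/2\rfloor$, and let $b$ be the largest power of two not exceeding $K/2$. Each leaf has at least $n/(4b)$ points, so the values $n_v$ at each depth sum to at least $n/8$. Thus $\sum_{k\le K}\beta_k\ge\frac a{16}\log_2b$. ∎

## References

[BCF24] S. Bhattacharya, M. Costa, E. Farokhnejad. Fully dynamic $k$-median with near-optimal update time and recourse. arXiv:2411.03121.

[CFH+25] D. Chakraborty, H. Fichtenberger, B. Haeupler, S. Lattanzi, A. Norouzi-Fard, O. Svensson. Clustering with label consistency. arXiv:2512.19654.

[CLNSS21] V. Cohen-Addad, S. Lattanzi, A. Norouzi-Fard, C. Sohler, O. Svensson. Parallel and efficient hierarchical $k$-median clustering. NeurIPS 2021.

[Coh97] E. Cohen. Size-estimation framework with applications to transitive closure and reachability. J. Comput. Syst. Sci., 1997.

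[CRS03] J. Chen, R. Rajaraman, R. Sundaram. Meet and merge: approximation algorithms for confluent flows. STOC 2003.

[LHBP25] S. Li, W. He, R. Bai, P. Peng. Average sensitivity of hierarchical $k$-median clustering. ICML 2025. arXiv:2507.10296.

[LNRW10] G. Lin, C. Nagarajan, R. Rajaraman, D. P. Williamson. A general approach for incremental approximation and hierarchical clustering. SIAM J. Comput., 2010.

[MP03] R. R. Mettu, C. G. Plaxton. The online median problem. SIAM J. Comput., 2003.

[MPX13] G. L. Miller, R. Peng, S. C. Xu. Parallel graph decompositions using random shifts. SPAA 2013.

[Pla06] C. G. Plaxton. Approximation algorithms for hierarchical location problems. J. Comput. Syst. Sci., 2006.

[PY20] P. Peng, Y. Yoshida. Average sensitivity of spectral clustering. KDD 2020.

[VY21] N. Varma, Y. Yoshida. Average sensitivity of graph algorithms. SODA 2021.

[YI22] Y. Yoshida, S. Ito. Average sensitivity of Euclidean $k$-clustering. NeurIPS 2022.

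## Appendix A. Deferred Lemmas and Proofs from Section 3

### A.1 Joint Tails of the Priorities

Fix $F>0$ and define
$$r(x)=r_F(x)=\min\{r>0:r\,|B(x,r)|\ge F\}.$$
Then $r(x)\le F$ and
$$|B^\circ(x,r(x))|\le F/r(x)\le|B(x,r(x))|.\tag{6}$$
Also $r$ is $1$-Lipschitz, because $B(y,r(x)+d(x,y))\supseteq B(x,r(x))$. We set $\nu=\alpha=\infty$ at the root.

**Lemma A.1.** *Let $Y\subseteq P$ with $|Y|\le4$. For each $y\in Y$, let $E_y$ be one of the following events:*

- *$\{y\in A^+(F)\}$, in which case put $D_y=r(y)$;*
- *$\{y\in A(F),\ \nu(y)\le D_y\}$, for a given $D_y>0$.*

*Then $\Pr[\bigcap_yE_y]\lesssim\prod_yD_y/F$.*

*Proof.* Put $M_y=\lceil(F/(\xi_yD_yu_y^2))^{1/3}\rceil$. We first show that $E_y$ implies one of three alternatives.

- (a) The earliest point $x$ of $B(y,D_y)$ satisfies $0<u_y-u_x\le D_y/F$.
- (b) $D_y=r(y)$, and at most one point of $N_y=B(y,r(y))$ has clock below $v_y=(u_y-r(y)/F)_+$.
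- (c) $M_y\le n$, and at most one of the first $M_y$ points in the order of $y$ has clock below $v_y=u_y$. Here $N_y$ denotes the set of these $M_y$ points.

For an event of the second kind, $\alpha(y)\ge F$ gives (a). If $\sigma(y)\ge F$, then $m(y)\ge M_y$, which gives (c).

For an event of the first kind, work in an instance, $P$ or some $P\setminus\{p\}$, in which $y$ has priority at least $F$. If $\alpha(y)\ge F$ or $\nu(y)>r(y)$ there, then (b) holds. Otherwise $\sigma(y)\ge F$ and $\nu(y)\le r(y)$, so (c) holds. In both cases the one permitted exception is $p$.

It suffices to treat a fixed choice of alternatives and a fixed clock order on the points of type (a). Relax (b) and (c) by replacing $N_y$ with $N_y\setminus Y$. The relaxed conditions do not involve the clocks of type (a).

Condition on everything except the clocks of type (a), and expose those clocks in the fixed order, earliest first. Each must fall in an interval of length $D_y/F$ determined by clocks already exposed. Their density is at most $1$, so they contribute a factor at most $\prod D_y/F$.

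For the remaining conditions, fix $\xi$ and the clocks of $Y$. If at most one of $j$ clocks is below $v$, then one of two fixed halves contains none. This has probability at most $2e^{-v\lfloor j/2\rfloor}$. So the condition for $y$ has probability at most $2e^{-v_y(|N_y|-5)/2}$.

An intersection of at most four events has probability at most the product of the fourth roots of their probabilities. After multiplying by the density $e^{-u_y}\le e^{-v_y}$, the factor for $y$ is therefore at most $2e^{-v_y|N_y|/8}$. In case (b), its integral over $u_y$ is at most $18r(y)/F$, by (6). In case (c), the integral is at most
$$\int_0^\infty2\exp\Big(-\tfrac18\big(Fu/(\xi_yD_y)\big)^{1/3}\Big)\,du\lesssim\frac{\xi_yD_y}F.$$
Finally, the multipliers are independent and have mean $2$. ∎

**Lemma A.2.** *Let $y_1,\dots,y_t$ be distinct points, with $t\le4$. Put*
$$\Delta_i=\min\{r(y_i),\ d(y_i,\{y_1,\dots,y_{i-1}\})\},$$
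*so that $\Delta_1=r(y_1)$. Then $\Pr[y_1,\dots,y_t\in A(F)]\lesssim\prod_i\Delta_i/F$. If $t\le3$ and $z$ is a further point, then also requiring $z\in A(F)$ and $\nu(z)\le D$ multiplies this bound by $D/F$.*

*Proof.* On the event that the clocks increase along the sequence, each $i$ has $\Delta_i=r(y_i)$ or $\nu(y_i)\le\Delta_i$. So Lemma A.1 gives both bounds on that event. There are at most $24$ clock orders. It therefore suffices to show that reordering the sequence changes $\prod_i\Delta_i$ by at most a constant factor.

For $\theta>0$, join two of the points if their distance is at most $\theta$. Let $\kappa(\theta)$ count the components in which every point has $r>\theta$. In any ordering, the first point of each such component has $\Delta_i>\theta$. Every other point has $\Delta_i\le4\theta$, since components have diameter at most $3\theta$ and $r$ is $1$-Lipschitz. Thus, in every ordering,
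$$|\{i:\Delta_i>4\theta\}|\le\kappa(\theta)\le|\{i:\Delta_i>\theta\}|.$$
The sorted values $\Delta_i$ of any two orderings therefore agree term by term within a factor $4$. ∎

### A.2 Proof of Lemma 3.6

Let $\rho(F)=\sum_xr_F(x)/F$. If $d_j(x)$ is the distance to the $j$-th point in the order of $x$, then $r_F(x)/F=\min_j\max\{1/j,\ d_j(x)/F\}$. So $\rho$ is continuous and nonincreasing, with range $[1,n]$. Lemma A.1 gives
$$\mathbb E|A^+(F)|^4\lesssim\rho(F)^4.\tag{7}$$
We next prove that
$$\Pr[|A(F)|\le k]\lesssim(k/\rho(F))^6.\tag{8}$$

Let $E=\{x:u_x\le r(x)/(4F)\}$. Points belong to $E$ independently, and $\mathbb E|E|\ge\rho/8$. By Chernoff's bound, $|E|<\rho/16$ has probability at most $e^{-\rho/64}\lesssim\rho^{-6}$.

Using Lemma 3.4 with $q=z=x$, assign each $x\in E$ to some $c\in A(F)$ with $d(x,c)\le r(x)/4$. If $x$ and $x'$ are assigned to the same $c$, then $\frac34r(x')\le r(c)\le\frac54r(x)$, so $d(x,x')\le\frac23r(x)$. Thus the group of $x$ has size at most $N(x)=|E\cap B^\circ(x,r(x))|$. If there are at most $k$ groups, convexity gives
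$$\sum_{x\in E}N(x)^6\ge|E|^7/k^6.$$

Given $x\in E$, the variable $N(x)-1$ is a sum of independent indicators. By (6) and the Lipschitz property, its mean is at most $1/2$. Hence $\mathbb E\sum_{x\in E}N(x)^6\lesssim\rho$. Markov's inequality now gives (8).

Choose $J$ with $2^Jk\le n<2^{J+1}k$, and choose $F_0>\dots>F_J$ with $\rho(F_j)=2^jk$. There are three cases.

- If $\lambda_k\ge F_0$, then $X_k\le|A^+(F_0)|$.
- If $F_{j+1}\le\lambda_k<F_j$, then $X_k\le|A^+(F_{j+1})|$ and $|A(F_j)|\le k$.
- If $\lambda_k<F_J$, then $X_k\le2^{J+1}k$ and $|A(F_J)|\le k$.

By Cauchy–Schwarz, (7) and (8),
$$\mathbb E X_k^2\lesssim k^2+\sum_{j=0}^J4^jk^2\cdot2^{-3j}\lesssim k^2.\qquad∎$$

### A.3 Proof of Lemma 3.7

Fix $q$, and let $x_1,\dots,x_n$ be its order. We show that the expected number of steps added to or removed from its route, summed over $p$, is $O(\log n)$. Summing over $q$ then proves the lemma. Deleting $q$ itself removes at most $|L(q)|$ steps, so assume $p\ne q$.

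**Active scales.** Let $L^+$ be the set of points preceded by at most one earlier point in the order of $q$. It contains $L(q)$ and every $L^p(q)$. Since $\Pr[x_j\in L^+]\le2/j$, we have $\mathbb E|L^+|\lesssim\log n$.

Call a scale $i$ *active* if some point of $L^+$ has distance from $q$ in $(2^{i-1},2^i]$. The sequences $y_i=y_i(q)$ and $y_i^p=y_i^p(q)$ both start at $q$ and change only at active scales. So the two routes differ in at most four steps for each active $i$ with $y_i\ne y_i^p$. Each such pair $(p,i)$ falls under one of three cases.

1. $y_i=p$.
2. $y_i^p\notin L(q)$, or $p$ raises $y_i^p$.
3. Neither of the above holds. Then $\tau^p(y_i)<\tau^p(y_i^p)\le\tau(y_i^p)$.

In case 3, the priority of $y_i$ falls below the largest original priority among the other points of $L(q)\cap B(q,2^i)$. Fix the clocks, apply Lemma 3.5 to each candidate for $y_i$, and sum. This gives at most $6$ pairs in expectation per active scale, hence $O(\log n)$ in total.

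Charge case 1 to $y_i$ and case 2 to $y_i^p$. A point $x\in L^+$ is charged for at most four values of $p$: itself, its only earlier predecessor, and the two points that may raise it. Let $J(x)$ count the active scales at which $x=y_i$, or $x=y_i^p$ for some $p$. It remains to prove
$$\mathbb E\sum_{x\in L^+}J(x)\lesssim\log n.\tag{9}$$

**Bounding $J(x)$.** Let $m^+(x)$ be the largest $j$ such that at most one of the first $j$ points in the order of $x$ is earlier than $x$. Put $Z_x=4+2\xi_x(u_xm^+(x))^3$.

Let $\bar x$ be the second point in the order of $q$ whose clock is below $u_x/2$. Suppose first that $\bar x$ exists, and put $R=d(q,\bar x)$. Since $x\in L^+$, the point $x$ precedes $\bar x$, so $d(q,x)\le R$.

Consider $P$ or any $P\setminus\{p\}$ containing $q$ and $x$. In this instance, some point with clock below $u_x/2$ lies within $2R$ of $x$. Hence $\alpha(x)\le4R/u_x$, $\nu(x)\le2R$ and $m(x)\le m^+(x)$ there. So the priority of $x$ is at most $Z_xR/u_x$.

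Apply Lemma 3.4 in the same instance, with $z=x$ and $F=(Z_x+1)R/u_x$. It gives a list element of higher priority within $(Z_x+2)R$ of $q$. So $J(x)$ counts only scales with $d(q,x)\le2^i<(Z_x+2)R$.

Let $b(x)$ count the points of $L^+$ strictly between $x$ and $\bar x$ in the order of $q$. At most $1+b(x)$ of the counted scales have $2^i<R$. Therefore
$$J(x)\le b(x)+2+\log_2(Z_x+2).$$
If $\bar x$ does not exist, let $b(x)$ count all points of $L^+$ after $x$. The same bound then holds.

**The terms $b(x)$.** For $j\ge2$, let $v_j$ be the second smallest of the first $j$ clocks. Let $V_j$ count how many of these $j$ clocks are at most $2v_j$. If $x_j$ is counted by $b(x)$, then $x$ precedes $x_j$ and $u_x\le2v_j$. Hence
$$\sum_{x\in L^+}b(x)\le\sum_{j\ge2}V_j\,\mathbf 1[x_j\in L^+].$$
The variable $V_j$ is symmetric in the first $j$ clocks, so it is independent of the event $x_j\in L^+$. By memorylessness,
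$$\mathbb E V_j\le2+(j-2)\,\mathbb E v_j=2+(j-2)\Big(\frac1j+\frac1{j-1}\Big)\le4.$$
So these terms contribute $O(\log n)$.

**The logarithmic terms.** We have $\log_2(Z_x+2)\lesssim1+\log\xi_x+u_xm^+(x)$. The first two summands contribute $O(\log n)$, since $\xi$ is independent of $L^+$.

For the third, let $x=x_j$ and condition on $u_x=t$. The halving bound in Lemma A.1 gives $\Pr[x\in L^+]\le2e^{-t(j-2)/2}$. Also, $m^+(x)$ is dominated by a sum of two geometric variables with success probability $1-e^{-t}$. So $t\,m^+(x)$ has second moment $O((1+t)^2)$. By Cauchy–Schwarz,
$$\mathbb E\big[u_xm^+(x)\,\mathbf 1[x\in L^+]\big]\lesssim\int_0^\infty(1+t)\,e^{-t(j-2)/4}e^{-t}\,dt\lesssim\frac1j.$$
Summing over $j$ proves (9). ∎

### A.4 Proof of Lemma 3.9

For $y\in P$, let $o(y)$ be its center in $O$. A *witness for $O$* is one of the following.

- A single point $(y)$ with $d(y,O)\ge r(o(y))$. Its weight is $2d(y,O)/F$.
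- A pair $(y_0,y)$ of distinct points in one cluster, with $d(y_0,O)\le d(y,O)<r(o(y))$. Its weight is $(r(y_0)/F)\cdot2d(y,O)/F$.

We use three facts about witnesses.

First, every $A\subseteq P$ contains at least $\sum_C(|A\cap C|-1)_+\ge|A|-|O|$ witnesses. To see this, take $y_0$ to be a point of $A\cap C$ nearest to the center. Every other point of $A\cap C$ is then the last point of a witness inside $A$.

Second, the total weight of all witnesses is at most $4\,\mathrm{COST}(O)/F$. Indeed, by (6) and the Lipschitz property, $r(y_0)/F$ sums to at most $2$ over $B^\circ(o,r(o))$.

Third, a single witness has $r(y)\le2d(y,O)$, and a pair has $d(y_0,y)\le2d(y,O)$. So when a witness occurs in a sequence of Lemma A.2, the product of its factors $\Delta_i/F$ is at most its weight.

Suppose $|A(F)|>k$. For any point $z$, the set $A(F)\setminus\{z\}$ contains at least $k-|O'|$ witnesses for $O'$. Sum Lemma A.2 over the witnesses for $O'$ that avoid $z$. This gives
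$$(k-|O'|)\Pr[z\in A(F),\ \nu(z)\le D,\ |A(F)|>k]\lesssim\frac DF\cdot\frac{\mathrm{COST}(O')}F,$$
which is the second bound.

For the first bound, consider pairs $(\omega,\omega')$ of witnesses for $O$ and $O'$, respectively, such that the last point $y$ of $\omega$ is not in $\omega'$. The number of such pairs contained in $A(F)$ is at least
$$(k-|O'|)\,W_O(F)\,\mathbf 1[|A(F)|>k].$$

If $\omega$ and $\omega'$ are disjoint, Lemma A.2 bounds the probability of containment by a constant times the product of their weights. Otherwise $\omega=(y_0,y)$ with $y_0\in\omega'$. List $\omega'$ first and then $y$. The probability is at most a constant times $2d(y,O)/F$ times the weight of $\omega'$, and $y_0$ has at most two choices. In total, the expected number of contained pairs is $O(\mathrm{COST}(O)\,\mathrm{COST}(O')/F^2)$. ∎

### A.5 Proof of Theorem 3.1: Time Complexity

We count real arithmetic, integer parts of logarithms and random samples at unit cost. Compute all distances and sort the clocks once. Each priority then takes $O(n)$ time.

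To find $L(q)$, scan the points by increasing clock, and keep a point if it precedes all previously scanned points in the order of $q$. One more scan of this list gives the route. Each parent and each partition also takes $O(n)$ time. The total is $O(n^2)$. ∎

### A.6 Proof of Corollary 3.2

We use the grouping argument of [CLNSS21, LHBP25]. Group the levels $k<n$ by $\lfloor\log_2\mathrm{OPT}_k\rfloor$. There are $O(\log(n\Lambda))$ groups. Let $k_0$ be the smallest level of a group. Since $U_k$ is nonincreasing in $k$, every level of that group satisfies
$$\frac{\mathrm{COST}(\mathcal P_k)}{\mathrm{OPT}(P,k)}\le\frac{4U_{k_0}}{\mathrm{OPT}_{k_0}}.$$
By Lemma 3.10, the right side has expectation $O(1)$. Summing over the groups completes the proof. ∎
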